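# STATIONARY POLICIES AT THE BOUNDARY OF THE LOCAL CONTRACTION HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

L'Ecuyer and Haurie showed that a discrete-event dynamic program with Borel spaces has stationary $\epsilon$-optimal policies under two assumptions. One policy must be contracting with bounded costs, and the one-stage cost must exceed an affine function of the expected discount factor which is positive at one. We show that no continuous function vanishing at one can replace that affine function. The counterexample is deterministic, has countably many actions and no simultaneous events, and its only state variable is the date. Every finite-memory strategy is nearly as bad as the contracting policy on a set of starting dates of Hausdorff dimension one.

Two positive results delimit this lower bound. Both keep the contracting policy and allow the affine function to vanish at one. If time almost surely advances under every strategy of finite cost, then some stationary policy is $\epsilon$-optimal almost everywhere for any prescribed $\sigma$-finite measure. If time almost surely tends to infinity under every such strategy, then some stationary policy is $\epsilon$-optimal everywhere.

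*Key words.* Dynamic programming, local contraction, stationary policies, accumulation of events.

## 1. Introduction.

Our purpose is to determine how far the theorem of L'Ecuyer and Haurie on the existence of $\epsilon$-optimal policies [8, Proposition 7(a)] can be extended. Their *local contraction hypothesis* charges a minimum price for any event that is quickly followed by another. When this price vanishes, infinitely many events may occur in a bounded period at finite cost. A strategy that counts events can make its successive errors summable. A stationary policy cannot count, but in this model it can read the exact date, because the accumulated discount is a function of the state. The question is whether the clock can replace the counter.

For nonnegative costs, it is classical that a counter suffices and that stationary policies may fail [1, 12]. The usual counterexample returns forever to the same state, so here it would need infinitely many events at one instant. With countably many states and no returns the difficulty disappears, since summable errors can be assigned to the states. Kiefer et al. [7] develop this theme for other criteria.

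For nonnegative rewards, stationary policies are nearly optimal everywhere in countable models [10] and almost everywhere in Borel models [5]; see also [11]. Blackwell and Ramakrishnan [2] gave a Borel gambling problem in which an exceptional set is unavoidable. Feinberg, Mandava and Shiryaev [4] proved that the date and the current state are sufficient information in controlled Markov jump processes, for a given initial distribution and with rates bounded at each state. These results do not settle the case of positive costs, uncountably many states and arbitrary delays.

Our main result (Proposition 2) is that the clock cannot replace the counter, even with randomization and finite memory, and however slowly the price of an event vanishes with its duration. We also show that, at the boundary of the hypothesis of [8], the clock does replace the counter almost everywhere, provided strategies of finite cost cannot hold it still (Proposition 5). The comparison is with the optimal cost over all strategies. The exceptional set disappears if strategies of finite cost cannot make events accumulate (Proposition 9). Convergence of the dynamic programming procedure is not considered.

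The model and the conditions are given in §2, and the counterexample in §3. The two positive results are proved in §§4 and 5.

## 2. The boundary of the local contraction hypothesis.

We use the *Discrete Event Dynamic Programming* (DEDP) model of [8]. The state and action spaces $X$ and $A$ are Borel spaces. The constraint set $\Gamma\subseteq X\times A$ is analytic, with nonempty slices $A(x)$. The cost $g:\Gamma\to\mathbb R$ is lower semianalytic. The discount function $\beta:X\to(0,1]$ and the transition kernel $Q$ are Borel, and $\beta$ never increases along a transition. One may think of $-\log\beta(x)$ as the date. Put
$$\bar Q(dy|x,a)=\frac{\beta(y)}{\beta(x)}\,Q(dy|x,a),\qquad \alpha(x,a)=\bar Q(X|x,a),$$
$$H(V)(x,a)=g(x,a)+\int V(y)\,\bar Q(dy|x,a),\qquad T(V)(x)=\inf_{a\in A(x)}H(V)(x,a).$$

A *policy* is a universally measurable decision rule which depends only on the current state and is used at every stage. For a nonrandomized (NR) policy $\mu$, let $T_\mu(V)(x)=H(V)(x,\mu(x))$. A *strategy* may depend on the whole history and use private randomization. Along a trajectory $(x_0,a_0,x_1,\dots)$, let
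$$\beta_n=\beta(x_n)/\beta(x_0),\qquad \beta_\infty=\lim_n\beta_n,\qquad c_n=\beta_n\,g(x_n,a_n).$$
Define $V_\pi(x)=E_{\pi,x}\sum_n c_n$ and $V_*=\inf_\pi V_\pi$. A strategy is *$\epsilon$-optimal* if $V_\pi\leqslant V_*+\epsilon$ everywhere. We write $P_{\pi,\lambda}$ and $E_{\pi,\lambda}$ when the initial state is integrated against a finite measure $\lambda$.

For a fixed initial state, the law of each $(x_n,a_n)$ can be reproduced by one Markov strategy [1, 12]. So neither $V_*$ nor the conditions below change if only Markov strategies are admitted, as in [8].

A policy is *distinguished* if, under it, $g$ is bounded and $\alpha$ is bounded away from one. A model is *locally contracting* if it has a distinguished policy and
$$g\geqslant K_1+K_2\alpha\quad\text{on }\Gamma,\qquad K_1+K_2>0.\tag{1}$$
Allowing $K_1+K_2=0$ gives the first of our three conditions.

**Condition 1.** There is a distinguished policy, and $g\geqslant K(1-\alpha)$ on $\Gamma$ for some real $K$.

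**Condition 2.** If $V_\pi(x)<\infty$, then $P_{\pi,x}(\beta_\infty<1)=1$.

**Condition 3.** If $V_\pi(x)<\infty$, then $P_{\pi,x}(\beta_\infty=0)=1$.

Locally contracting models satisfy all three [8, Lemma 5]. Condition 2 holds whenever only finitely many events can occur at one instant. Under Condition 1 we have $g^-\leqslant|K|(1-\alpha)$, so that $E_{\pi,x}\sum c_n^-\leqslant |K|\,E_{\pi,x}(1-\beta_\infty)$. Hence $V_*$ is bounded and
$$\sup_{\pi,x}E_{\pi,x}\sum_n c_n^-<\infty .\tag{2}$$

The following facts are known. Part (a) is [13, Theorems 2.1 and 2.2(a)], with discounting read as termination. Part (b) follows from [1, Proposition 7.50] by patching countably many selectors.

**LEMMA 1.** *Assume (2).*

(a) *$V_*$ is lower semianalytic, $T(V_*)=V_*$, and an $\eta$-optimal strategy exists for each $\eta>0$.*

(b) *If $V$ is bounded and lower semianalytic, and $\eta(\cdot)>0$ is universally measurable, then $T_\mu(V)\leqslant T(V)+\eta$ for some NR policy $\mu$.*

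By considering positive and negative parts separately, (2) also gives
$$E_{\pi,x}\sum_{n<\rho_k}c_n\longrightarrow V_\pi(x)\quad\text{for any stopping times }\rho_k\geqslant k.\tag{3}$$

## 3. The lower bound.

A *finite-memory strategy* has a finite set of memory values. At each event it draws an action and a new memory value from a distribution determined by the current state and memory value. The initial memory value may depend on the initial state. Every policy is such a strategy. In this section the transitions are deterministic and the actions countable, so no measurability is required of these strategies.

**PROPOSITION 2.** *Let $\varphi:[0,1]\to\mathbb R$ be continuous with $\varphi(1)\leqslant0$, and let $M>0$ satisfy $M\geqslant2\max\varphi$. There is a DEDP model with $X=[0,\infty)$, $\beta(t)=e^{-t}$ and $A(t)=\{0,1,2,\dots\}$, in which action $n$ leads from $t$ to $t+d_n(t)$, such that:*

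(a) *each $d_n$ and each $g(\cdot,n)$ is strictly positive, continuous and of period one, and $g\geqslant\varphi(\alpha)$;*

(b) *the policy $\tilde\mu\equiv0$ is distinguished, $V_{\tilde\mu}\equiv M$, and $V_*\equiv0$;*

(c) *for every finite-memory strategy $\pi$ and every $\theta<M$, the set $\{t\in[0,1]:V_\pi(t)>\theta\}$ contains a compact set of Hausdorff dimension one.*

Thus no finite-memory strategy improves at all on the worst-case cost of the distinguished policy, although the optimal cost is zero.

The construction is in the spirit of the counterexamples of [2, 10]: enough states are provided for one of them to defeat any given policy. Here the digits of a date encode the dates that can follow it.

By rescaling we take $M=1$. Set $\ell_0=1$ and $\ell_n=\ell_{n-1}/(4N_n)$ for $n\geqslant1$, where $N_n$ is a multiple of $2^{n+2}$ so large that
$$\ell_n\leqslant2^{-n^3},\qquad 8\ell_n\leqslant2^{-n-1},\qquad \varphi\leqslant2^{-n}\ \text{ on }[e^{-8\ell_n},1].\tag{4}$$

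The interval of level 0 is $[0,1]$. Divide each interval of level $n-1$ into $N_n$ closed *cells* of length $4\ell_n$. The first and third closed quarters of each cell are the intervals of level $n$, and they carry the *labels* 0 and 1 respectively. Intervals of the same level are disjoint. Let $C\subset[0,1)$ be the compact set of points that belong to an interval of every level.

For $t\in C$, let $b_n(t)$ be the label of its interval of level $n$, and let $r_n(t)$ be the right endpoint of the cell from which that interval was taken. Define
$$z_n(t)=\sum_{j\geqslant1}2^{-j}\,b_{2^n(2j-1)}(t)\qquad(n\geqslant0),$$
$$t+d_0(t)=2+z_0(t),\qquad t+d_n(t)=r_n(t)+4\ell_nz_n(t)\quad(n\geqslant1).\tag{5}$$
These functions are continuous on $C$, and
$$1\leqslant d_0\leqslant3,\qquad \ell_n\leqslant d_n\leqslant8\ell_n\quad(n\geqslant1).\tag{6}$$
Extend each $d_n$ periodically to the integer translates of $C$, and then linearly across the gaps. This preserves continuity and (6). The costs are
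$$g(t,0)=1-e^{-d_0(t)},\qquad g(t,n)=2^{-n}\quad(n\geqslant1).$$

The proof rests on the following lemma.

**LEMMA 3.** *Let $w:[0,\infty)\to[0,1]$ be any function, $k\geqslant0$ an integer and $y\in[k+2,k+3]$. There is a compact set $Z\subset[k,k+1]$ of Hausdorff dimension one such that, for all $t\in Z$,*
$$t+d_0(t)=y,\qquad w(t)<w(t+d_n(t))+2^{-n-1}\quad(n\geqslant1).\tag{7}$$

PROOF. By periodicity we may take $k=0$. We select intervals level by level. A selected interval of level $n$ carries numbers $\zeta_0,\dots,\zeta_n\in[0,1]$, each with a fixed binary expansion, and passes them on to its selected subintervals. We start with $[0,1]$ and $\zeta_0=y-2$.

Consider a selected interval of level $n-1$, and group its cells into blocks of $2^{n+2}$ consecutive cells. Write $S(J)=\sup_Jw$. Each block contains a cell $J$ with
$$S(J)<S(J+4\ell_n)+2^{-n-1},$$
since otherwise $S$ would drop by at least 2 across the block. Choose one such cell $J$ in each block. If $r$ is its right endpoint, choose $\zeta_n\in[0,1]$ such that
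$$S(J)<w(r+4\ell_n\zeta_n)+2^{-n-1}.\tag{8}$$
Write $n=2^i(2j-1)$. Since $i<n$, the number $\zeta_i$ is already fixed. Select in $J$ the interval of level $n$ whose label is the $j$th binary digit of $\zeta_i$.

Let $Z$ be the set of points lying in a selected interval of every level. For $t\in Z$, each $z_n(t)$ equals the number $\zeta_n$ carried by the intervals containing $t$. So (7) follows from (5) and (8).

To find the dimension, distribute a unit mass on $Z$ by equal splitting at each level. A selected interval of level $n$ receives the mass
$$\prod_{i=1}^n\frac{2^{i+2}}{N_i}=\ell_n\prod_{i=1}^n2^{i+4}\leqslant2^{5n^2}\ell_n .$$
An interval of length $u\in[\ell_n,\ell_{n-1})$ meets at most $3u/\ell_n$ intervals of level $n$. For $0<s<1$, by (4), its mass is at most
$$3\cdot2^{5n^2}u\leqslant3\cdot2^{5n^2-(1-s)(n-1)^3}u^s .$$
The coefficient of $u^s$ is bounded in $n$. By the mass distribution principle [3, Chapter 4], $Z$ has dimension at least $s$, for every $s<1$. ■

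PROOF OF PROPOSITION 2. Part (a) follows from (4), (6) and $g(t,0)\geqslant1-e^{-1}>1/2\geqslant\max\varphi$.

Under $\tilde\mu$ we have $\alpha\leqslant e^{-1}$, and the discounted costs telescope to 1. For $N\geqslant1$, the strategy that takes action $N+n$ at stage $n$ costs at most $2^{1-N}$. This proves (b).

For (c), let $v(t,i)\in[0,\infty]$ be the cost of $\pi$ from date $t$ and memory value $i$. Put $w(t)=\min\{1,\min_iv(t,i)\}$, so that $w\leqslant V_\pi$. Conditioning on the first decision shows that each $v(t,i)$ is at least an average of the numbers $H(w)(t,n)$, $n\geqslant0$. The minimum over $i$ is attained, and therefore
$$w(t)<1\quad\Longrightarrow\quad H(w)(t,n)\leqslant w(t)\ \text{ for some }n\geqslant0.\tag{9}$$

Take $k$, $y$ and $Z$ as in Lemma 3, and let $t\in Z$. For $n\geqslant1$, relations (4), (6) and (7) give
$$H(w)(t,n)\geqslant2^{-n}-d_n(t)+w(t+d_n(t))>w(t).$$
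So either $w(t)=1$, or the inequality in (9) holds with $n=0$. Since $H(w)(t,0)=1-e^{-d_0(t)}(1-w(y))$, in both cases
$$1-w(t)\leqslant e^{-1}(1-w(y))\qquad(t\in Z).\tag{10}$$

Let $u_k=\inf_{[k,k+1]}(1-w)\in[0,1]$. By (10), $u_k\leqslant e^{-1}u_{k+2}$ for all $k$, and so every $u_k$ is zero. We can thus choose $y\in[2,3]$ with $w(y)>\theta$. By (10), $V_\pi\geqslant w>\theta$ on the corresponding set $Z\subset[0,1]$. ■

**COROLLARY 4.** *Let $\varphi$ be continuous on $[0,1]$. Every DEDP model with a distinguished policy and with $g\geqslant\varphi(\alpha)$ has $\epsilon$-optimal policies for all $\epsilon>0$ if and only if $\varphi(1)>0$.*

PROOF. If $\varphi(1)>0$, then $\varphi(\alpha)\geqslant\varphi(1)/2-L(1-\alpha)$ for $L$ large enough. So (1) holds and [8, Proposition 7(a)] applies. Otherwise Proposition 2 gives a counterexample. ■

## 4. Existence of almost everywhere $\epsilon$-optimal policies.

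The model of §3 satisfies Conditions 1 and 2. The next result shows that, in any such model, dimension one in Proposition 2(c) cannot be strengthened to positive measure.

**PROPOSITION 5.** *Assume Conditions 1 and 2. For each $\sigma$-finite measure $\nu$ on $X$ and each $\epsilon>0$, there is an NR policy $\mu$ such that $V_\mu\leqslant V_*+\epsilon$ holds $\nu$-almost everywhere.*

Condition 2 cannot be omitted, as the classical example shows. Let $X=\{0,1,\dots\}$ and $\beta(k)=e^{-k}$. Let action 0 lead from $k$ to $k+1$ at cost $1-e^{-1}$, and let action $n\geqslant1$ stay at $k$ at cost $1/n$. Then $V_*\equiv0$, while every policy costs at least 1 from every state.

Following Ornstein [10], we fix the action on larger and larger sets. Small charges per visit identify the states where this can be done; a related device appears in [7]. The clock enters in Lemma 7, which shows that a constant fraction of any measure can be treated at an arbitrarily small loss.

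Call a model *tame* if it satisfies (2) and Condition 2 and has a bounded optimal cost. Fix a tame model with optimal cost $V$, and fix $\epsilon>0$.

Given $h>0$ and Borel sets $B\subseteq Y\subseteq X$, define a *toll model* as follows. Each event in $B$ costs an additional $h$. At any event, the decision maker may instead pay a single fee $\epsilon$, which cancels the current toll and all later ones. The fee must be paid no later than the first event outside $Y$. Tolls and fee are discounted like other costs.

This is a DEDP model on $X\times\{0,1\}$ satisfying (2), where the second coordinate records whether the fee has been paid. After payment its optimal cost is $V$. Let $U=U_h$ be its optimal cost before payment. Then $V\leqslant U_h\leqslant V+\epsilon$, and $U_h$ is nondecreasing in $h$. By Lemma 1(a),
$$U=\min\{V+\epsilon,\ h1_B+T(U)\}\ \text{ on }Y,\qquad U=V+\epsilon\ \text{ off }Y.\tag{11}$$

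Let $\sigma_N=\inf\{n\geqslant N:x_n\in B\}$. Suppose that $\pi$, started at $x$, stays in $Y$ almost surely. Following $\pi$ and paying the fee at $\sigma_N$ shows that
$$U_h(x)\leqslant V_\pi(x)+hN+\epsilon\,E_{\pi,x}[\beta_{\sigma_N};\sigma_N<\infty].\tag{12}$$

Put $G=G_h=\{x\in B:U_h(x)<V(x)+\epsilon\}$. By (11) and Lemma 1(b), there is an NR policy $f$ with
$$T_f(U)\leqslant U-h/2\quad\text{on }G.\tag{13}$$
Given a finite measure $\lambda$, choose a Borel set $F\subseteq G$ on which $f$ is Borel, and such that $G\setminus F$ is null for the law of every $x_n$ under $P_{f,\lambda}$. This is possible by universal measurability. Replacing $A(x)$ by $\{f(x)\}$ for $x\in F$ gives a new DEDP model. We call this operation an *$\epsilon$-freezing* on $F$.

The proof of Proposition 5 uses three lemmas.

**LEMMA 6.** *An $\epsilon$-freezing gives a tame model whose optimal cost lies between $V$ and $V+\epsilon$.*

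PROOF. Restricting the actions preserves (2) and Condition 2, and it cannot lower the optimal cost. It remains to show that the new optimal cost is at most $U$.

Start an $\eta$-optimal strategy of the toll model at $y\notin F$, with the fee unpaid. Let $\tau$ be the first entrance into $F$. If the fee is still unpaid at $\tau$, the conditional remaining cost is at least $\beta_\tau U(x_\tau)$. Otherwise it is at least $\beta_\tau V(x_\tau)$, and a discounted fee of at least $\epsilon\beta_\tau$ has been paid. Since $U\leqslant V+\epsilon$, we obtain
$$E\sum_{n<\tau}c_n+E[\beta_\tau U(x_\tau);\tau<\infty]\leqslant U(y)+\eta .\tag{14}$$

Now play from $x$ in phases $k=0,1,\dots$. A phase that starts in $F$ consists of one step of $f$. If phase $k$ starts outside $F$, it follows a fresh $\eta2^{-k-1}$-optimal toll strategy until $F$ is entered, possibly forever. The resulting strategy is admissible in the new model.

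Let $\rho_k\geqslant k$ be the starting stage of phase $k$, with $\rho_k=\infty$ if that phase is not reached. Let $p_k=E[\beta_{\rho_k};\rho_k<\infty,\ x_{\rho_k}\in F]$. Adding (13) and (14) over the phases gives
$$E\sum_{n<\rho_k}c_n+E[\beta_{\rho_k}U(x_{\rho_k});\rho_k<\infty]+\frac h2\sum_{j<k}p_j\leqslant U(x)+\eta .$$
The first two terms are bounded below uniformly in $k$, so $\sum p_j<\infty$. Of two consecutive phases, at least one starts in $F$. Hence $E[\beta_{\rho_k};\rho_k<\infty]\leqslant p_{k-1}+p_k\to0$. By (3), the strategy costs at most $U(x)+\eta$. ■

**LEMMA 7.** *For each finite measure $\lambda$, there is an $\epsilon$-freezing with $\lambda(F)\geqslant\lambda(X)/20$.*

PROOF. We may assume $\lambda(X)=1$. Take $Y=X$ and an $(\epsilon/32)$-optimal strategy $\pi$. By Condition 2, $\beta^*=\lim\beta(x_n)$ is almost surely smaller than $\beta(x_0)$. Choose an integer $L$ so large that, with $P_{\pi,\lambda}$-probability at least $1/2$, these two numbers lie in different intervals $[i/L,(i+1)/L)$, $0\leqslant i\leqslant L$.

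Form a union $D$ of these intervals by including each one independently with probability $1/2$. Averaging over $D$, we find a fixed $D$ such that
$$P_{\pi,\lambda}(\beta(x_0)\in D,\ \beta^*\notin D)\geqslant1/8 .$$
Let $B=\beta^{-1}(D)$. Then the set $B'=\{x\in B:P_{\pi,x}(\beta^*\notin D)\geqslant1/16\}$ has $\lambda(B')\geqslant1/16$.

The sequence $\beta(x_n)$ is nonincreasing, so it eventually stays in the interval that contains $\beta^*$. Thus $\lim_NP_{\pi,x}(\sigma_N<\infty)\leqslant15/16$ for $x\in B'$. Letting $h\downarrow0$ and then $N\to\infty$ in (12), we get
$$\lim_{h\downarrow0}U_h(x)\leqslant V(x)+\frac{\epsilon}{32}+\frac{15\epsilon}{16}<V(x)+\epsilon\qquad(x\in B').$$
The sets $G_h$ therefore increase, as $h\downarrow0$, to a set containing $B'$. For small $h$ we have $\lambda(F)=\lambda(G_h)\geqslant1/20$. ■

The third lemma is needed only when costs can be negative. It prevents the final policy from postponing its gains forever.

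**LEMMA 8.** *Let $\lambda(X)\leqslant1$ and $\delta>0$. There are an $\epsilon$-freezing and an integer $m$ such that $\tau=\min\{m,\inf\{n\geqslant0:x_n\notin F\}\}$ satisfies*
$$E_{f,\lambda}[\beta_\tau V^-(x_\tau)]\leqslant2\delta .$$

PROOF. Let $\pi$ be $\eta$-optimal. Choose a Borel set $Y$ on which $V$ is Borel and which contains every $x_n$, $P_{\pi,\lambda}$-almost surely. Let $B=\{x\in Y:V(x)<-\delta\}$. Following $\pi$ until $\sigma_N$ and then switching to an arbitrarily good strategy shows that
$$V(x)\leqslant E_{\pi,x}\sum_{n<\sigma_N}c_n-\delta\,E_{\pi,x}[\beta_{\sigma_N};\sigma_N<\infty].$$
By (3), the last expectation has upper limit at most $\eta/\delta$ as $N\to\infty$. By (12),
$$\lim_{h\downarrow0}(U_h-V)\leqslant\eta(1+\epsilon/\delta)\qquad\lambda\text{-almost everywhere.}$$
We can therefore choose $\eta$, and then $h$, so that the function $\Delta=U_h-V\in[0,\epsilon]$ satisfies
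$$\int\Delta\,d\lambda\leqslant\kappa,\qquad\text{where }\kappa=\frac{\epsilon\delta}{2(1+\|V\|)}$$
and $\|\cdot\|$ is the supremum norm. Take $m\geqslant2\epsilon/h$.

Combining $V\leqslant T_f(V)$ with (13) gives $\int\Delta(y)\,\bar Q(dy|x,f(x))\leqslant\Delta(x)-h/2$ on $G$. Consequently,
$$E_{f,\lambda}[\beta_\tau\Delta(x_\tau)]+\frac h2E_{f,\lambda}\sum_{n<\tau}\beta_n\leqslant\kappa .$$
So each of $E_{f,\lambda}[\beta_\tau;\tau=m]$ and $E_{f,\lambda}[\beta_\tau;\Delta(x_\tau)=\epsilon]$ is at most $\kappa/\epsilon$.

Outside these two events, we have almost surely $x_\tau\notin G$ and $\Delta(x_\tau)<\epsilon$. By (11) and the definition of $G$, this implies $x_\tau\in Y\setminus B$, where $V^-\leqslant\delta$. The expectation in the statement is thus at most $\delta+2\|V\|\kappa/\epsilon\leqslant2\delta$. ■

PROOF OF PROPOSITION 5. Replacing $\nu$ by an equivalent measure, we may assume that it is a probability. List the tasks $(j,\mathrm I)$ and $(j,\mathrm{II})$, $j\geqslant0$, in a sequence where each occurs infinitely often.

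We construct tame models $\mathcal M_k$, with optimal costs $W_k$, in which the action is fixed on a Borel set $S_k$. The given model is $\mathcal M_0$, and $S_0=\emptyset$. Let $\tau_k=\inf\{n:x_n\notin S_k\}$. With initial law $\nu$, all strategies of $\mathcal M_k$ give the same law $P$ to the states up to stage $\tau_k$.

We obtain $\mathcal M_{k+1}$ from $\mathcal M_k$ by an $\epsilon2^{-k-1}$-freezing on a set $F$, and put $S_{k+1}=S_k\cup F$. The freezing depends on task $k$.

- For $(j,\mathrm I)$, apply Lemma 7 to $\lambda=P(\tau_k=j,\ x_j\in\cdot)$.
- For $(j,\mathrm{II})$, apply Lemma 8 to $\lambda=P(\tau_k\geqslant j,\ x_j\in\cdot)$ with $\delta=1/(k+1)$.

Let $\mu$ take the fixed actions on $S=\bigcup S_k$ and agree with some NR policy elsewhere. From now on $P=P_{\mu,\nu}$. By Lemma 6, $W_k$ increases to a bounded function $W\leqslant V_*+\epsilon$. For $l\geqslant k$ we have $W_l=T_\mu(W_l)$ on $S_k$, and therefore
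$$W=T_\mu(W)\quad\text{on }S.\tag{15}$$

If task $k$ is $(j,\mathrm I)$, then
$$P(\tau_{k+1}\leqslant j)\leqslant P(\tau_k\leqslant j)-P(\tau_k=j)/20 .$$
Since $P(\tau_k\leqslant j)$ is nonincreasing in $k$, the probabilities $P(\tau_k=j)$ tend to zero along these tasks. The times $\tau_k$ increase to the exit time $\tau_\infty$ from $S$. Hence $P(\tau_\infty=j)=0$ for every $j$, and the process almost surely stays in $S$.

Given $j$, choose $k\geqslant j$ with task $(j,\mathrm{II})$ and with $P(\tau_k<j)\leqslant1/(j+1)$. Start the stopping rule of Lemma 8 for this task at stage $j$. This defines a bounded stopping time $\rho_j\geqslant j$. Since $W^-\leqslant W_k^-$ and $\beta_j\leqslant1$,
$$E_{\mu,\nu}[\beta_{\rho_j}W^-(x_{\rho_j})]\leqslant\frac{\|W\|+2}{j+1}.$$
By Fatou's lemma, $\liminf_jE_{\mu,x}[\beta_{\rho_j}W^-(x_{\rho_j})]=0$ for $\nu$-almost every $x$.

For almost every $x$ the process also stays in $S$ almost surely. For such $x$, (15) and optional stopping give
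$$W(x)\geqslant E_{\mu,x}\sum_{n<\rho_j}c_n-E_{\mu,x}[\beta_{\rho_j}W^-(x_{\rho_j})].$$
Using (3), we conclude that $V_\mu\leqslant W\leqslant V_*+\epsilon$ almost everywhere. ■

If every $Q(\cdot|x,a)$ is absolutely continuous with respect to $\nu$, the exceptional set can be removed. On a Borel null set containing it, redefine $\mu$ so that $T_\mu(V_*)\leqslant V_*+\epsilon$ there. That set is almost surely not visited after stage 0, so the new policy is $2\epsilon$-optimal.

## 5. Existence of $\epsilon$-optimal policies.

In the model of §3, good strategies make events accumulate at a finite date. We now show that, under Condition 1, every counterexample must allow such an accumulation at finite cost.

**PROPOSITION 9.** *Under Conditions 1 and 3, there is an NR $\epsilon$-optimal policy for each $\epsilon>0$.*

Replacing $g$ by $g-K(1-\alpha)$ subtracts $KE_{\pi,x}(1-\beta_\infty)$ from $V_\pi(x)$. By Condition 3, every finite cost is shifted by the same constant $K$. We may therefore assume $g\geqslant0$.

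The next lemma recovers a state-dependent form of (1). It uses transfinite value iteration, as in [9, 13], and the passage from states to measures of [1, Chapter 9].

**LEMMA 10.** *Under Conditions 1 and 3 with $g\geqslant0$, there are universally measurable functions $\Phi$ and $\kappa$, with $-1\leqslant\Phi\leqslant V_*$ and $\kappa>0$, such that $H(\Phi)(x,a)\geqslant\Phi(x)+\kappa(x)$ on $\Gamma$.*

PROOF. For countable ordinals $\xi$, define $W_0=-1$, $W_{\xi+1}=T(W_\xi)$, and $W_\xi=\sup_{\zeta<\xi}W_\zeta$ at limit ordinals. These functions are lower semianalytic, nondecreasing in $\xi$ and at most $V_*$. We first show that $W_\gamma\geqslant0$ for some countable $\gamma$.

Let $\Sigma$ be the Borel space of pairs $(\lambda,r)$, where $\lambda$ is a measure on $X$ and $0<r<\lambda(X)\leqslant1$. Put $g=\infty$ off $\Gamma$. For elements of $\Sigma$, write $(\lambda',r')\prec(\lambda,r)$ if some measure $q$ on $X\times A$ with first marginal $\lambda$ satisfies
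$$\lambda'=\int\bar Q(\cdot|x,a)\,dq,\qquad r+\int g\,dq\leqslant r' .\tag{16}$$
The map $q\mapsto\int g\,dq$ is lower semianalytic [1, Proposition 7.48], so the relation $\prec$ is analytic.

Suppose there were an infinite descending chain $(\lambda_n,r_n)$, with measures $q_n$ as in (16). Disintegrate the $q_n$ and correct the resulting kernels on null sets to make them admissible. This gives a Markov strategy $\pi$ with $E_{\pi,\lambda_0}[\beta_n;(x_n,a_n)\in\cdot]=q_n$. Then
$$\int V_\pi\,d\lambda_0\leqslant\sum_n(r_{n+1}-r_n)\leqslant1,\qquad E_{\pi,\lambda_0}\beta_\infty=\lim_n\lambda_n(X)\geqslant r_0>0,$$
which contradicts Condition 3. So $\prec$ is well founded.

By the boundedness theorem [6, Theorem 31.1], an analytic well-founded relation on a Borel space has countable rank. Hence there is a countable ordinal $\gamma$ exceeding all values of the function
$$\operatorname{rk}(s)=\sup\{\operatorname{rk}(s')+1:s'\prec s\}.$$

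We claim that if $\lambda(X)\leqslant1$, $r>0$ and $\int W_\xi\,d\lambda<-r$, then $(\lambda,r)$ belongs to $\Sigma$ and has rank at least $\xi$. Membership follows from $W_\xi\geqslant-1$. The rank bound is proved by induction. It is trivial at zero, and it follows from monotonicity at limit ordinals.

For the successor step, let $\int W_{\xi+1}\,d\lambda<-r$. By Lemma 1(b), there is an NR policy $\mu$ with $\int T_\mu(W_\xi)\,d\lambda<-r$. Let $q$ be the image of $\lambda$ under $x\mapsto(x,\mu(x))$, and define $(\lambda',r')$ by equality in (16). Then $\int W_\xi\,d\lambda'<-r'$. So $(\lambda',r')$ has rank at least $\xi$ and precedes $(\lambda,r)$, which proves the claim. Applying it to point masses gives $W_\gamma\geqslant0$.

Choose weights $p_\xi>0$, $\xi<\gamma$, with sum one, and set
$$\Phi=\sum_{\xi<\gamma}p_\xi W_\xi,\qquad\kappa=\sum_{\xi<\gamma}p_\xi(W_{\xi+1}-W_\xi).$$
If $\kappa(x)=0$, transfinite induction gives $W_\gamma(x)=-1$, which is impossible. Finally,
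$$H(\Phi)(x,a)=\sum_{\xi<\gamma} p_\xi H(W_\xi)(x,a)\geqslant\sum_{\xi<\gamma} p_\xi W_{\xi+1}(x)=\Phi(x)+\kappa(x).\quad■$$

PROOF OF PROPOSITION 9. Let $\eta>0$. By Lemma 1, there is an NR policy $\mu$ with $T_\mu(V_*)\leqslant V_*+\eta\kappa/(1+\eta)$. The function $U=(1+\eta)V_*-\eta\Phi$ is nonnegative. Since $T_\mu$ is affine, Lemma 10 gives
$$T_\mu(U)=(1+\eta)T_\mu(V_*)-\eta T_\mu(\Phi)\leqslant U .$$
Hence
$$V_\mu=\lim_nT_\mu^n(0)\leqslant U\leqslant V_*+\eta(1+\|V_*\|).$$
It remains to take $\eta=\epsilon/(1+\|V_*\|)$. ■
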